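# A Substitutes Criterion for Monotone Fairness–Throughput Tradeoffs in Multiuser Communications

Claude

*Autonomous unpublished manuscript*

***Abstract*—Raising the parameter $\alpha$ of an $\alpha$-fair allocation is expected to lower the sum rate and raise the minimum rate. We determine when this happens. On a compact, convex, and comprehensive rate region, either property holds for all user weights and rate targets if and only if the maximum weighted sum rate is a submodular function of the weights. Every single-antenna parallel Gaussian broadcast channel with a total power constraint satisfies this condition, so its tradeoff is monotone for every realization of the gains. Two closely related models behave differently. In an orthogonal downlink with power control and $N\ge3$ users, moving from proportional fairness to any given $\alpha\in(1,2)$ can multiply the sum rate by a factor arbitrarily close to $N-1$. In the parallel Gaussian multiple-access channel, the sum rate can also increase with $\alpha$, but it is always at least half of the sum capacity, and this constant is tight.**

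***Index Terms*—$\alpha$-fairness, broadcast channel, gross substitutes, multiple-access channel, submodularity.**

## I. Introduction

The $\alpha$-fair utilities [1] offer one parameter with which to move from maximum sum rate toward max-min fairness. Ng, Shum, Sung, and Lok [2] compute such allocations in two layers, the lower of which maximizes a weighted sum rate. In their simulations of the parallel Gaussian broadcast channel (BC), the average sum rate falls and the average minimum rate rises as $\alpha$ grows. They also propose their framework for other models, including the fading multiple-access channel (MAC). We ask whether the observed tradeoff holds for every channel realization, and what property of the lower layer decides this.

Convexity is not enough. For wired networks, Tang, Wang, and Low [3] derive a test for the sign of the derivative of throughput at a given operating point, and exhibit networks in which throughput increases with $\alpha$. The worst-case bounds of [4] do not order the allocations on a given region. Positive answers are known for special shapes. On a polymatroid, such as the region of a scalar MAC, the unweighted allocation does not depend on $\alpha$ [5], [6]. Under a single linear budget, a portfolio theorem of Dybvig and Wang [7] orders the optimal allocations by risk aversion. That ordering can be destroyed by small perturbations that make the market incomplete [8]. The parallel BC region is in general neither a polymatroid nor a simplex.

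We show that the deciding property is that the users be *substitutes*: raising one user's weight in the lower layer never increases another user's rate. This condition covers polymatroids, simplices, and the parallel Gaussian BC. It is also necessary, if monotonicity is required for all weights and rate targets. The relation between substitutes and submodular value functions is classical [9], [10], as is the comparison of prices that it yields [11]. Changing $\alpha$, however, raises marginal utility at some rates and lowers it at others, so that comparison does not apply directly. Our main step is to pass through a third utility, obtained by splicing the two given ones at a threshold. To our knowledge, both the characterization and its consequence for the parallel BC are new.

Section II formulates the problem, and Section III proves the characterization. Section IV measures the failure of monotonicity in the orthogonal downlink and the parallel MAC.

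## II. Motivating Example and Problem Formulation

Rates are in nats, and noise powers are one. Consider $K$ parallel single-antenna Gaussian BCs with $N$ users and total power $P>0$. User $n$ has gain $g_{n,j}\ge0$ in channel $j$, and at least one of its gains is positive. Ties are allowed. Let $\pi_j$ list the users in nonincreasing order of gain in channel $j$. Superposition coding divides the power $P_j$ of this channel at levels
$$0=Z_{0,j}\le Z_{1,j}\le\dots\le Z_{N,j}=P_j,\qquad \sum_jP_j\le P,$$
and gives user $n=\pi_j(k)$ the rate
$$\int_{Z_{k-1,j}}^{Z_{k,j}}a_{n,j}(z)\,dz,\qquad a_{n,j}(z)\triangleq\frac{g_{n,j}}{1+g_{n,j}z}.\tag{1}$$
Rates add over the channels. The capacity region is the closed convex hull of the nonnegative vectors dominated by these rate vectors [12].

More generally, a *rate region* is a compact convex set $\mathcal C\subset\mathbb R_+^N$ that contains a strictly positive vector and is comprehensive, meaning that $\mathbf 0\preceq\mathbf R'\preceq\mathbf R\in\mathcal C$ implies $\mathbf R'\in\mathcal C$. Here $\preceq$ is the componentwise order. We assume neither smoothness nor strict convexity. The lower layer of [2] evaluates
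$$h(\boldsymbol\mu)\triangleq\max_{\mathbf R\in\mathcal C}\boldsymbol\mu\cdot\mathbf R .$$
The users are *substitutes* if $h$ is submodular, that is,
$$h(\boldsymbol\mu\wedge\boldsymbol\nu)+h(\boldsymbol\mu\vee\boldsymbol\nu)\le h(\boldsymbol\mu)+h(\boldsymbol\nu)\quad\text{for all }\boldsymbol\mu,\boldsymbol\nu\succeq\mathbf 0,\tag{2}$$
where $\wedge$ and $\vee$ denote the componentwise minimum and maximum. When the lower layer has a unique solution $\mathbf R^*(\boldsymbol\mu)$ for all positive weights, (2) says that $R_i^*(\boldsymbol\mu)$ is nonincreasing in $\mu_j$ for $j\ne i$.

For real $\alpha$, let $u_\alpha(x)=x^{1-\alpha}/(1-\alpha)$, with $u_1(x)=\ln x$. Given strictly positive *weights* $\mathbf c$ and *rate targets* $\mathbf t$, define
$$U_\alpha(\mathbf R)\triangleq\sum_{n=1}^Nc_nt_n\,u_\alpha(R_n/t_n).\tag{3}$$
This family runs from the throughput $\mathbf c\cdot\mathbf R$ at $\alpha=0$ toward the objective $\min_nR_n/t_n$ as $\alpha\to\infty$. The *unweighted* case $\mathbf c=\mathbf t=\mathbf 1$ is the one simulated in [2].

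For $\alpha>0$, strict concavity and the infinite slope at zero give a unique, strictly positive maximizer $\mathbf R(\alpha)$ of $U_\alpha$ over $\mathcal C$. We will repeatedly use the first-order condition: a strictly positive $\mathbf R\in\mathcal C$ maximizes a differentiable concave $U$ if and only if
$$\boldsymbol\mu\cdot\mathbf R=h(\boldsymbol\mu)\quad\text{for }\boldsymbol\mu=\nabla U(\mathbf R).\tag{4}$$

## III. The Substitutes Criterion

### A. The Broadcast Channel

We start from Tse's formula for $h$ [12], deriving it so as to cover tied gains. Related monotonicity properties of the multipliers underlie the algorithms in [13] and [14].

*Proposition 1:* The users of a parallel Gaussian BC are substitutes.

*Proof:* Let $m_j(z)=\max_n\mu_na_{n,j}(z)$. By (1), channel $j$ contributes at most $\int_0^{P_j}m_j(z)\,dz$ to the weighted sum rate.

To attain this bound, assign level $z$ to the first user in the order $\pi_j$ that achieves the maximum. If $g\ge g'$, then $(1+gz)/(1+g'z)$ is nondecreasing in $z$. Thus a later user that strictly beats an earlier one at some level does so at all higher levels. The assigned levels therefore form intervals in the order required by (1).

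Each $m_j$ is nonincreasing, so the choice of $(P_j)\in[0,P]^K$ is a concave program with one strictly feasible linear constraint. Lagrange duality gives $h(\boldsymbol\mu)=\min_{\lambda\ge0}F(\boldsymbol\mu,\lambda)$, where
$$F(\boldsymbol\mu,\lambda)=\lambda P+\sum_j\int_0^P\Big(\max\{\lambda,\mu_1a_{1,j}(z),\dots,\mu_Na_{N,j}(z)\}-\lambda\Big)dz .$$
A maximum of nonnegative multiples of coordinates is submodular. Indeed, its value at a join is the larger of its two values, and its value at a meet is at most the smaller. Hence $F$ is jointly submodular in $(\boldsymbol\mu,\lambda)$. If $\lambda$ and $\lambda'$ are optimal for $\boldsymbol\mu$ and $\boldsymbol\nu$, respectively, the left side of (2) is at most
$$F(\boldsymbol\mu\wedge\boldsymbol\nu,\lambda\wedge\lambda')+F(\boldsymbol\mu\vee\boldsymbol\nu,\lambda\vee\lambda')\le F(\boldsymbol\mu,\lambda)+F(\boldsymbol\nu,\lambda')=h(\boldsymbol\mu)+h(\boldsymbol\nu).\quad\blacksquare$$

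Two other classes satisfy (2) directly. A polymatroid with rank function $\rho$ has $h(\boldsymbol\mu)=\int_0^\infty\rho(\{n:\mu_n>z\})\,dz$. Time sharing of subcarriers at fixed rates $r_{n,j}$ has $h(\boldsymbol\mu)=\sum_j\max_n\mu_nr_{n,j}$.

### B. Characterization of Monotone Tradeoffs

Our main result is the following.

*Theorem 2:* For a rate region $\mathcal C$, the following statements are equivalent, with $\alpha$ ranging over $(0,\infty)$.

- (a) The users are substitutes.
- (b) For all $\mathbf c,\mathbf t$, the throughput $\mathbf c\cdot\mathbf R(\alpha)$ is nonincreasing in $\alpha$.
- (c) For all $\mathbf c,\mathbf t$, $\min_nR_n(\alpha)/t_n$ is nondecreasing in $\alpha$.
- (d) For all $\mathbf c,\mathbf t$, $\max_nR_n(\alpha)/t_n$ is nonincreasing in $\alpha$.

When they hold, $\mathbf c\cdot\mathbf R(\beta)<\mathbf c\cdot\mathbf R(\alpha)$ whenever $\alpha<\beta$ and $\mathbf R(\alpha)\ne\mathbf R(\beta)$.

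The proof rests on a lemma and two propositions. The lemma is a comparison of prices in the manner of Topkis [11].

Call $\varphi$ *admissible* if it is strictly concave and continuously differentiable on $(0,\infty)$, with $\varphi'>0$ and $\varphi'(0+)=\infty$. Let $\mathbf R^\varphi$ maximize $\sum_nc_nt_n\varphi(R_n/t_n)$ over $\mathcal C$. As before, this vector is unique and strictly positive.

*Lemma 3:* Suppose that the users are substitutes and that $\varphi,\psi$ are admissible with $\varphi'\le\psi'$. Then $\varphi'(R_n^\varphi/t_n)\le\psi'(R_n^\psi/t_n)$ for every $n$.

*Proof:* Set $\mu_n=c_n\varphi'(R^\varphi_n/t_n)$ and $\nu_n=c_n\psi'(R^\psi_n/t_n)$. By (2) and (4),
$$(\boldsymbol\mu\wedge\boldsymbol\nu)\cdot\mathbf R^\varphi+(\boldsymbol\mu\vee\boldsymbol\nu)\cdot\mathbf R^\psi\le h(\boldsymbol\mu)+h(\boldsymbol\nu)=\boldsymbol\mu\cdot\mathbf R^\varphi+\boldsymbol\nu\cdot\mathbf R^\psi .$$
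Equivalently, $\sum_n(\mu_n-\nu_n)^+(R^\psi_n-R^\varphi_n)\le0$. If $\mu_n>\nu_n$, then
$$\varphi'(R_n^\varphi/t_n)>\psi'(R_n^\psi/t_n)\ge\varphi'(R_n^\psi/t_n),$$
so $R_n^\psi>R_n^\varphi$. Any such $n$ would make the sum positive. ∎

For a strictly positive vector $\mathbf z$ and a threshold $\theta>0$, define the *excess* and the *shortfall*
$$E_\gamma(\mathbf z;\theta)=\sum_nc_nt_n[u_\gamma(z_n)-u_\gamma(\theta)]^+,\qquad S_\gamma(\mathbf z;\theta)=\sum_nc_nt_n[u_\gamma(\theta)-u_\gamma(z_n)]^+ .$$
The next result shows that increasing $\alpha$ reduces both, at every threshold.

*Proposition 4:* Suppose that the users are substitutes and $0<\alpha<\beta$. Put $x_n=R_n(\alpha)/t_n$ and $y_n=R_n(\beta)/t_n$. For every $\theta>0$,
$$E_\gamma(\mathbf y;\theta)\le E_\gamma(\mathbf x;\theta)\quad(\gamma\le\alpha),\qquad S_\gamma(\mathbf y;\theta)\le S_\gamma(\mathbf x;\theta)\quad(\gamma\ge\beta).\tag{5}$$

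*Proof:* Fix $\theta$. Let $\varphi_\alpha(z)=\theta^\alpha(u_\alpha(z)-u_\alpha(\theta))$, and define $\varphi_\beta$ likewise. These rescalings do not change the optimal allocations.

Let $\psi$ equal $\varphi_\beta$ on $(0,\theta]$ and $\varphi_\alpha$ on $[\theta,\infty)$. Then $\psi$ is admissible, and
$$\psi'(z)=\max\{(\theta/z)^\alpha,(\theta/z)^\beta\}=\max\{\varphi_\alpha'(z),\varphi_\beta'(z)\}.$$
Put $v_n=R_n^\psi/t_n$. Two applications of Lemma 3 give
$$\varphi_\alpha'(x_n)\le\psi'(v_n),\qquad\varphi_\beta'(y_n)\le\psi'(v_n).$$
If $v_n>\theta$, the first inequality reads $\varphi_\alpha'(x_n)\le\varphi_\alpha'(v_n)$, so $v_n\le x_n$. If $y_n<\theta$, the second reads $\psi'(y_n)\le\psi'(v_n)$, so $v_n\le y_n$. Writing $E=\theta^\alpha E_\alpha(\cdot\,;\theta)$ and $S=\theta^\beta S_\beta(\cdot\,;\theta)$, we obtain
$$E(\mathbf v)\le E(\mathbf x),\qquad S(\mathbf y)\le S(\mathbf v).\tag{6}$$

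The joint utility associated with $\psi$ is exactly $E-S$, and $\mathbf v$ maximizes it. Comparing $\mathbf v$ first with $\mathbf y$ and then with $\mathbf x$, and using (6), gives
$$E(\mathbf y)\le E(\mathbf v)+S(\mathbf y)-S(\mathbf v)\le E(\mathbf v)\le E(\mathbf x),$$
$$S(\mathbf y)\le S(\mathbf v)\le S(\mathbf x)+E(\mathbf v)-E(\mathbf x)\le S(\mathbf x).$$
This proves the first inequality of (5) for $\gamma=\alpha$ and the second for $\gamma=\beta$.

The other values of $\gamma$ follow from
$$E_\gamma(\mathbf z;\theta)=\theta^{\alpha-\gamma}E_\alpha(\mathbf z;\theta)+(\alpha-\gamma)\int_\theta^\infty s^{\alpha-\gamma-1}E_\alpha(\mathbf z;s)\,ds,\tag{7}$$
$$S_\gamma(\mathbf z;\theta)=\theta^{\beta-\gamma}S_\beta(\mathbf z;\theta)+(\gamma-\beta)\int_0^\theta s^{\beta-\gamma-1}S_\beta(\mathbf z;s)\,ds,$$
whose coefficients are nonnegative in the stated ranges. Both identities are checked one coordinate at a time: the two sides vanish at $z_n=\theta$ and have the same derivative in $z_n$. ∎

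For the converse, let $\mathcal D$ be the set of strictly positive weight vectors at which $h$ is differentiable. By Theorem 11 in the Appendix, $\mathcal D$ contains almost every positive vector. On $\mathcal D$, the lower layer has the unique solution $\mathbf R^*=\nabla h$.

*Proposition 5:* Suppose that one of (b), (c), and (d) holds. If $\boldsymbol\mu,\boldsymbol\nu\in\mathcal D$, $\boldsymbol\mu\preceq\boldsymbol\nu$, and $\mu_i=\nu_i$, then $R_i^*(\boldsymbol\nu)\le R_i^*(\boldsymbol\mu)$.

*Proof:* Let $b$ bound all rates in $\mathcal C$. For an integer $m\ge2$, set $\alpha=1/m$ and $\beta=1/m+1/m^3$. Let $\boldsymbol\nu^{(m)}$ be $\boldsymbol\nu$ with its $i$th component replaced by $\mu_ie^{-1/m}$.

Since $\alpha<1$, the vector $\mathbf R(\alpha)$ maximizes $\sum_nc_nt_n^\alpha R_n^{1-\alpha}$, and similarly for $\beta$. Suppose that the coefficients $c_nt_n^\alpha$ converge to a vector in $\mathcal D$ as $m\to\infty$. Then this objective converges uniformly on $\mathcal C$ to a linear function with a unique maximizer. By compactness, $\mathbf R(\alpha)$ converges to that maximizer. The same holds for $\beta$.

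For (b) and (d), choose
$$t_n=(\nu_n^{(m)}/\mu_n)^{m^3},\qquad c_n=\mu_nt_n^{-\alpha}.$$
Then $c_nt_n^\alpha=\mu_n$ and $c_nt_n^\beta=\nu_n^{(m)}$. Hence $\mathbf R(\alpha)\to\mathbf R^*(\boldsymbol\mu)$ and $\mathbf R(\beta)\to\mathbf R^*(\boldsymbol\nu)$. Moreover, $t_i=e^{-m^2}$ and $c_i=\mu_ie^m$, whereas $t_n\ge1$ and $c_n\le\mu_n$ for $n\ne i$. Statement (b) gives
$$R_i(\beta)\le R_i(\alpha)+e^{-m}b\sum_{n\ne i}\mu_n/\mu_i,$$
and statement (d) gives
$$R_i(\beta)\le\max\{R_i(\alpha),be^{-m^2}\}.$$
In either case, the claim follows as $m\to\infty$.

For (c), choose instead
$$t_n=(\mu_n/\nu_n^{(m)})^{m^3},\qquad c_n=\nu_n^{(m)}t_n^{-\alpha}.$$
Now $\mathbf R(\alpha)\to\mathbf R^*(\boldsymbol\nu)$ and $\mathbf R(\beta)\to\mathbf R^*(\boldsymbol\mu)$. Since $t_i=e^{m^2}$ and $t_n\le1$ for $n\ne i$, statement (c) gives
$$R_i(\beta)\ge\min\Big\{R_i(\alpha),\,e^{m^2}\min_nR_n(\alpha)\Big\}.\tag{8}$$
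Fix $\eta>0$ with $\eta\mathbf 1\in\mathcal C$. By (4),
$$\eta\sum_n\nu_n^{(m)}R_n(\alpha)^{-\alpha}\le\sum_n\nu_n^{(m)}R_n(\alpha)^{1-\alpha}\le(1+b)\sum_n\nu_n .$$
Thus $R_n(\alpha)\ge A^{-m}$ for all $n$, with a constant $A$ independent of $m$. The second entry of the minimum in (8) tends to infinity, and the claim follows again. ∎

*Proof of Theorem 2:* Assume (a), and use the notation of Proposition 4. Taking $\theta=\min_nx_n$ in the shortfall inequality gives (c). Taking $\theta=\max_nx_n$ in the excess inequality gives (d).

For (b), take $\gamma=0$ and $\theta$ smaller than every $x_n$ and $y_n$. Then $E_0$ is the throughput minus a constant, so (b) follows. For this $\theta$, $E_\alpha$ is $U_\alpha$ minus a constant. If $\mathbf R(\alpha)\ne\mathbf R(\beta)$, uniqueness of the maximizer gives $E_\alpha(\mathbf y;\theta)<E_\alpha(\mathbf x;\theta)$. By (7), the throughput inequality is then strict.

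Conversely, assume one of (b), (c), and (d). Fix $i\ne j$ and $a,a'>0$, and let $\mathbf e_i$ denote the $i$th unit vector. By Fubini's theorem, for almost every positive $\boldsymbol\mu$, both arguments in the integral below lie in $\mathcal D$ for almost every $s$. Since $h$ is Lipschitz, Proposition 5 yields
$$\begin{aligned}&h(\boldsymbol\mu+a\mathbf e_i+a'\mathbf e_j)-h(\boldsymbol\mu+a'\mathbf e_j)-h(\boldsymbol\mu+a\mathbf e_i)+h(\boldsymbol\mu)\\&\qquad=\int_0^a\big[R_i^*(\boldsymbol\mu+s\mathbf e_i+a'\mathbf e_j)-R_i^*(\boldsymbol\mu+s\mathbf e_i)\big]ds\le0 .\end{aligned}$$
By continuity, the left side is nonpositive for all $\boldsymbol\mu\succeq\mathbf 0$. Theorem 10 in the Appendix gives (a). ∎

We can now answer the question raised by the simulations in [2].

*Corollary 6:* In every parallel Gaussian BC, the unweighted $\alpha$-fair allocation has the following properties as $\alpha>0$ increases.

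1. The sum rate strictly decreases whenever the allocation changes.
2. The minimum rate is nondecreasing.
3. For every $k$, the sum of the $k$ largest rates is nonincreasing.
4. For every $\gamma>0$, $U_\gamma(\mathbf R(\alpha))$ is nondecreasing for $\alpha\le\gamma$ and nonincreasing for $\alpha\ge\gamma$.

*Proof:* Items 1 and 2 follow from Proposition 1 and Theorem 2. The sum of the $k$ largest components of $\mathbf z$ is $\min_{\theta>0}[k\theta+E_0(\mathbf z;\theta)]$, so (5) gives item 3. Item 4 follows from the shortfall inequality with large $\theta$ and the excess inequality with small $\theta$. ∎

Item 3 is the increasing convex order obtained in [7] under a single linear budget.

## IV. Examples

This section concerns unweighted allocations. Write $T(\alpha)=\sum_nR_n(\alpha)$.

### A. Orthogonal Downlink With Power Control

Take one channel with gains $g_n>0$, and replace superposition by time or frequency division. User $n$ receives a share $\tau_n$ and average power $\bar p_n$. The rate region is given by
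$$R_n\le\tau_n\ln(1+g_n\bar p_n/\tau_n),\qquad\sum_n\tau_n\le1,\qquad\sum_n\bar p_n\le P,$$
with zero rate when $\tau_n=0$.

On any rate region, (4) at $\alpha=1$ reads
$$\sum_nR_n'/R_n(1)\le N\quad\text{for all }\mathbf R'\in\mathcal C .\tag{9}$$
Hence $T(\beta)\le N\,T(1)$ for every $\beta$, as in [6, Th. 4]. The orthogonal downlink nearly attains this bound.

*Theorem 7:* For every $N\ge3$, $\beta\in(1,2)$, and $\epsilon>0$, there are gains and a total power for which the orthogonal downlink has $T(\beta)\ge(N-1-\epsilon)\,T(1)$.

*Proof:* Let $f(r)=r-1+e^{-r}$. Then $f(r)\sim r^2/2$ as $r\to0$, and $f(r)/r$ is less than one and tends to one as $r\to\infty$. Put $a=1/(2-\beta)$ and $a'=2a/(\beta-1)>a$. For large $Q$, choose
$$r_1=Q^{-a'},\qquad r_2=\dots=r_{N-1}=Q^{-a},\qquad r_N=Q .$$
Define
$$g_n=e^{r_n}f(r_n),\qquad p_n=\frac{e^{r_n}-1}{g_n},\qquad\tau_n=\frac{f(r_n)^{1/\beta}}{Z\,r_n},\qquad P=\sum_n\tau_np_n,$$
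where $Z$ makes $\sum_n\tau_n=1$.

We first identify $\mathbf R(\beta)$. The vector with components $R_n=\tau_nr_n$ is feasible, using $\bar p_n=\tau_np_n$. With $\mu_n=1/f(r_n)$, the concave function $p\mapsto\mu_n\ln(1+g_np)-p$ has maximum value $1$, attained at $p_n$. Therefore $\boldsymbol\mu\cdot\mathbf R'\le1+P$ on the whole region, with equality at $\mathbf R$. Since $R_n^{-\beta}=Z^\beta\mu_n$, condition (4) gives $\mathbf R=\mathbf R(\beta)$.

Let $Q\to\infty$ with $N$ and $\beta$ fixed. For $n<N$,
$$\tau_n/\tau_N=\Theta\big(Q^{1-1/\beta}r_n^{2/\beta-1}\big)=O(Q^{1-2/\beta})\to0 .$$
Thus $T(\beta)\ge\tau_NQ=(1-o(1))Q$.

Next, $p_n\sim2/r_n$ for $n<N$, and $p_N=O(1)$. Hence $P=O(Q^{a'})$ and
$$P\ge\tau_1p_1=\Omega(r_1^{2/\beta-2})=\Omega(Q^{4a/\beta}).$$
For $1<n<N$, we have $g_n\sim Q^{-2a}/2$, so $g_nP\to\infty$. Also, $\ln(1+g_nP)=O(\ln Q)$ for $n<N$, and $\ln(1+g_NP)\le Q+O(\ln Q)$.

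Now let $\hat\tau_n$ be the shares at $\mathbf R(1)$, which are positive and sum to one. Put $\hat r_n=R_n(1)/\hat\tau_n$. At fixed average power, the derivative of user $n$'s rate with respect to its share is $f(\hat r_n)$. Optimality makes $f(\hat r_n)/R_n(1)$ independent of $n$, so $\hat\tau_n$ is proportional to $f(\hat r_n)/\hat r_n$.

For $1<n<N$, (9) gives
$$\hat r_n\ge R_n(1)\ge\ln(1+g_nP)/N\to\infty .$$
Consequently, $\hat\tau_N\le1/(N-1)+o(1)$. Using $\tau\ln(1+x/\tau)\le\tau\ln(1+x)+1$ for $0<\tau\le1$, we conclude that
$$T(1)\le\hat\tau_N\ln(1+g_NP)+O(\ln Q)\le\Big(\frac1{N-1}+o(1)\Big)Q.\quad\blacksquare$$

The gains here are widely spread. A larger $\alpha$ diverts power to the weakest user, who needs almost no bandwidth. The intermediate users are left with too little power to use their bandwidth, and it passes to the strongest user. By Corollary 6, superposition coding with the same gains and power has $T(\beta)\le T(1)$.

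### B. Parallel Multiple-Access Channel

In the parallel Gaussian MAC, each user has its own positive power budget and at least one positive gain. For fixed powers $\mathbf p=(p_{n,j})$, the achievable rates form the polymatroid with rank function
$$\rho(A)=\sum_j\ln\Big(1+\sum_{n\in A}g_{n,j}p_{n,j}\Big).$$
The capacity region is the union of these polymatroids over all feasible $\mathbf p$ [13]. For $K=1$, it is itself a polymatroid. Two channels suffice to remove the tradeoff altogether.

*Proposition 8:* There is a MAC with four users and two channels in which the sum rate is a strictly increasing function of the minimum rate along the path $\mathbf R(\alpha)$, and neither is monotone in $\alpha$. Both are strictly below their largest feasible values for every $\alpha\in(0,\infty)$, and both tend to those values as $\alpha\to0$ and as $\alpha\to\infty$.

*Proof:* Let all nonzero gains be one. User 1 has power $2$ and can use both channels. Users 2 and 3 have power $24$ each and can use only the first. User 4 has power $48$ and can use only the second.

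The polymatroids grow with power, so we may assume that all power is used. Let user 1 allocate $x-1$ and $y-1$ to the two channels, where $x+y=4$ and $1\le x\le3$. Consider
$$R_1=\ln(xy),\qquad R_2=R_3=\tfrac12\ln(1+48/x),\qquad R_4=\ln(1+48/y).\tag{10}$$
This is the midpoint of two vertices of the polymatroid. Its smallest component is $R_1$, since $\ln4<\frac12\ln17$.

For $\mu_n=R_n^{-\alpha}$, every nonempty set $\{n:\mu_n>z\}$ is one of $\{1\}$, $\{1,2,3\}$, $\{1,4\}$, and $\{1,2,3,4\}$. All four rank constraints are tight at (10). By Theorem 12 and (4), the vector (10) maximizes $U_\alpha$ on this polymatroid. Hence $\mathbf R(\alpha)$ has the form (10) for some $x$.

The minimum rate is $\ln(xy)$, and the sum rate is $\ln(xy+2496)$. These are the largest values of the two quantities on the polymatroid, and both are maximized over $x$ only at $x=2$. At $x=2$, however, the derivative of $U_\alpha$ along (10) is
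$$\tfrac{12}{25}\big(R_4^{-\alpha}-R_2^{-\alpha}\big)<0,$$
because $R_4=2R_2$. Thus $x\ne2$ at $\mathbf R(\alpha)$.

As $\alpha\to0$, $U_\alpha$ converges uniformly to the sum rate, so $xy\to4$. For $\alpha>1$, comparison with $x=2$ gives $R_1(\alpha)^{1-\alpha}\le4(\ln4)^{1-\alpha}$. Hence $xy\to4$ as $\alpha\to\infty$ as well. ∎

In contrast with Theorem 7, the increase in the uplink is bounded by a constant. The argument adapts the familiar factor-two analysis of greedy submodular maximization [15], which was applied to waterfilling in [16].

*Proposition 9:* In every parallel Gaussian MAC with sum capacity $T^*$, we have $T(\alpha)\ge T^*/2$ for all $\alpha>0$. In particular, $T(\beta)\le2T(\alpha)$ for all $\alpha,\beta>0$. The infimum of $T(\alpha)/T^*$ over all $N$, $K$, channels, and $\alpha$ is exactly $1/2$.

*Proof:* Number the users so that $\mu_n=R_n(\alpha)^{-\alpha}$ is nonincreasing, and set $\mu_{N+1}=0$. Let $\mathbf p$ achieve $\mathbf R(\alpha)$, and put $Y_{k,j}=\sum_{n\le k}g_{n,j}p_{n,j}$. By (4) and Theorem 12, $\mathbf p$ maximizes the concave function
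$$\Phi(\mathbf p)=\sum_k(\mu_k-\mu_{k+1})\sum_j\ln(1+Y_{k,j}).$$
Since $\mu_N>0$, the same theorem gives $T(\alpha)=\sum_j\ln(1+Y_{N,j})$.

Let $\mathbf p^*$ achieve $T^*$, with corresponding sums $Y^*_{k,j}$. Moving only user $n$ toward $\mathbf p^*$ cannot increase $\Phi$, so
$$\sum_j(p^*_{n,j}-p_{n,j})\,g_{n,j}\sum_{k\ge n}\frac{\mu_k-\mu_{k+1}}{1+Y_{k,j}}\le0 .$$
The inner sum lies between $\mu_n/(1+Y_{N,j})$ and $\mu_n/(1+Y_{n,j})$. Therefore
$$\sum_j\frac{g_{n,j}p^*_{n,j}}{1+Y_{N,j}}\le\sum_j\frac{Y_{n,j}-Y_{n-1,j}}{1+Y_{n,j}}\le\sum_j\ln\frac{1+Y_{n,j}}{1+Y_{n-1,j}} .$$
Summing over $n$ gives $\sum_jY^*_{N,j}/(1+Y_{N,j})\le T(\alpha)$. By concavity of the logarithm,
$$T^*\le\sum_j\Big[\ln(1+Y_{N,j})+\frac{Y^*_{N,j}}{1+Y_{N,j}}\Big]\le2T(\alpha).$$

For tightness, take $0<\eta<1$ and $\eta\le\delta_1<\dots<\delta_N\le2\eta$. Put $G_n=e^{\delta_1+\dots+\delta_n}$ and $G_0=1$. User $n$ has unit power and gain $G_n-G_{n-1}$ in one shared channel. Each user $n<N$ also has a private channel with gain $(1-\eta)(1-e^{-\delta_n})$.

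Placing all power in the shared channel achieves the rates $(\delta_n)$. Take $\mu_n=\delta_n^{-\alpha}$, with $\alpha$ so large that $\mu_{n+1}\le\eta\mu_n$ for all $n$. The derivative of $\Phi$ in user $n$'s shared power is at least $(\mu_n-\mu_{n+1})(1-e^{-\delta_n})$. This is at least the derivative in its private power, namely $\mu_n(1-\eta)(1-e^{-\delta_n})$. Thus this allocation maximizes $\Phi$, and (4) gives $T(\alpha)=\sum_n\delta_n$.

Sending every user $n<N$ to its private channel instead gives
$$T^*\ge(1-O(\eta))\sum_{n<N}\delta_n+\sum_{n\le N}\delta_n+\ln(1-e^{-\delta_N}).$$
Letting $N\to\infty$ and then $\eta\to0$ proves the claim. ∎

## V. Conclusion

Whether the fairness–throughput tradeoff is monotone for all weights and targets is decided by the lower layer alone: the weighted sum rate function must be submodular. The single-antenna parallel Gaussian BC always meets this condition, so the fairness level compatible with a required sum rate can be located by bisection in $\alpha$. The orthogonal downlink with power control and the parallel MAC need not meet it, and their tradeoffs can fail even without weights.

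The necessity part of Theorem 2 uses all weights and targets, and does not exclude monotonicity for one fixed choice. We have not treated multiple antennas or determined the largest value of $T(\beta)/T(\alpha)$, $\alpha<\beta$, in the MAC. Propositions 8 and 9 place its supremum in $(1,2]$.

## Appendix

The proofs use the following standard results.

*Theorem 10 (Topkis [11, Sec. 2.6]):* A function $h$ on $\mathbb R_+^N$ is submodular if and only if, for all $i\ne j$ and $a>0$, the difference $h(\boldsymbol\mu+a\mathbf e_i)-h(\boldsymbol\mu)$ is nonincreasing in $\mu_j$.

*Theorem 11 ([17, Secs. 23 and 25]):* The support function $h$ of a nonempty compact convex set is Lipschitz and differentiable almost everywhere. At a point $\boldsymbol\mu$ of differentiability, $\nabla h(\boldsymbol\mu)$ is the unique maximizer of $\boldsymbol\mu\cdot\mathbf R$ over the set.

*Theorem 12 (Edmonds; see [13]):* Let $\mu_1\ge\dots\ge\mu_N\ge\mu_{N+1}=0$. On a polymatroid with rank function $\rho$, the maximum of $\boldsymbol\mu\cdot\mathbf R$ is $\sum_k(\mu_k-\mu_{k+1})\rho(\{1,\dots,k\})$. It is attained at the vertex $R_n=\rho(\{1,\dots,n\})-\rho(\{1,\dots,n-1\})$. A feasible vector attains it if and only if the constraint for $\{1,\dots,k\}$ is tight whenever $\mu_k>\mu_{k+1}$.
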